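# Sharp time-uniform confidence bands from the empirical CDF alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mineiro and Howard (2023) construct confidence bands for the running average conditional CDF of an arbitrarily dependent sequence, using only the empirical CDF. We determine how narrow such bands can be in terms of the *depth* $D$ of the sample, the number of distance scales occupied around a data point. Up to constants and the usual iterated-logarithm term, the minimax width is
$$\min\{1,\ \sqrt{D/t}+D^2/t\}.$$
One affine-covariant band attains this rate for every $D$, with no grid or reference measure. The quadratic term is necessary, although thresholds can be learned on such samples with $2D$ mistakes. For bands that see only the empirical CDF, the entire lower bound holds on i.i.d. data. Thus the empirical CDF is not a sufficient statistic for this problem, and bands based on it must pay for poor smoothness even under independence.

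## 1 Introduction

What do we lose by forgetting the order in which the data arrived? If the data are known to be i.i.d., nothing. Mineiro and Howard (2023) showed that the empirical CDF supports confidence bands even under arbitrary dependence, provided the bands may be trivial on hard instances. Their construction uses a fixed grid. Its width therefore grows when the data are rescaled or shifted, and it need not shrink at an unknown atom. Hultberg, Zachariah and Ribeiro (2026) replace the grid by the binary search tree of the observations. Their band is covariant to all increasing transformations, but it depends on the arrival order and is trivial on an increasing stream.

We separate the costs of using a grid from the costs of forgetting the order. Table 1 compares the three approaches, and Section 5 discusses earlier work.

**Contributions**

1. In Section 3.1 we give an always-valid band whose radius is an explicit, affine-invariant function of the empirical CDF.
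2. In Section 3.2 we prove a matching lower bound, jointly in the sample size and three geometric statistics. For bands based on the empirical CDF, i.i.d. data are as hard as adversarial data.
3. In Section 3.3 we find the price of smoothness for such bands, and show that ours is consistent in the presence of arbitrary unknown atoms.

**Table 1.** Guarantees on the maximum width at a fixed confidence level. The $U_s$ are i.i.d. uniform on $[0,1]$.

| Reference | Empirical CDF only? | Covariance | i.i.d. uniform on $[0,\epsilon]$ | $X_s=s+U_s$ | Worst continuous i.i.d. law |
|---|---|---|---|---|---|
| Mineiro–Howard | yes | none | $\sqrt{\log(t/\epsilon)/t}$ | $\sqrt{\log t/t}$ | constant |
| Hultberg et al. | no | monotone | $\sqrt{\log t/t}$ | constant | $\sqrt{\log t/t}$ |
| This paper | yes | affine | $\sqrt{\log\log t/t}$ | $\sqrt{\log\log t/t}$ | constant (unavoidable) |

## 2 Problem Setting

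Let $(X_t)$ be a real-valued process adapted to a filtration $(\mathcal F_t)$, and let $F_s$ be a regular conditional CDF of $X_s$ given $\mathcal F_{s-1}$. Write
$$\bar F_t(v)=\frac1t\sum_{s\le t}F_s(v),\qquad \hat F_t(v)=\frac1t\sum_{s\le t}1_{X_s\le v}.$$
A *band* consists of non-randomized measurable functions $L_t(v),U_t(v)$ of $X_{1:t}$ and $v$. It is *valid* at level $\alpha\in(0,1)$ if every process satisfies
$$\mathbb P\big(\forall t,\ \forall v:\ L_t(v)\le \bar F_t(v)\le U_t(v)\big)\ge1-\alpha .$$
Its *width* is $\sup_v\,(U_t(v)-L_t(v))$. No valid band has vanishing width on all data, because thresholds do not obey a uniform martingale law of large numbers (Rakhlin, Sridharan and Tewari, 2015).

**Order-free bands.** A band is *order-free* if it depends on the data only through $t$ and $\hat F_t$. The unweighted bands of Mineiro and Howard are order-free.

**Additional Notation.** Logarithms are natural unless marked, and $C$ denotes a universal constant that may change between occurrences. Let $S_t$ be the set of distinct values in $X_{1:t}$, with diameter $\omega_t$ and smallest gap $\Delta_t$. Put
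$$\ell_t=\log\big(2n^2(n+1)/\alpha\big),\qquad n=\lfloor\log_2t\rfloor+1 .$$

## 3 Derivations

### 3.1 A Band Without a Grid

**Counting scales.** A *shell* around $v$ is either $\{v\}$ or a set $\{x:\delta\le|x-v|<2\delta\}$ with $\delta>0$.

**Definition 3.1.** The following statistics depend only on $t$ and $\hat F_t$.

- The *depth* $D_t$ is the maximum over $v\in S_t$ of the least number of shells around $v$ that cover $S_t$.
- The *spread* is $R_t=2+\log_2(\omega_t/\Delta_t)$, with $R_t=2$ if $|S_t|=1$.
- A *ladder* is a strictly monotone sequence in $S_t$ that moves toward some $v\in S_t$ without passing it, and that splits into consecutive runs with two properties. Within a run, the distance to the run's first element at least doubles at each step. From one run to the next, the distance between the first element and $v$ at least halves. The *ladder length* $H_t$ is the length of the longest ladder.

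We use one fact repeatedly.

> **(F)** If two distinct distances from $v$ differ by a factor of at least two, the corresponding points share no shell around $v$.

By (F), a ladder has at most $D_t$ runs, each with at most $D_t$ elements. Hence $H_t\le D_t^2$. Also $D_t\le R_t$, and deleting values cannot increase any of the three statistics.

Sparsely occupied shells should count for less than crowded ones. Let $d_i(v)$ be the least number of shells around $v$ that leave at most $4^{-i}t$ observations uncovered, counted with multiplicity. Define
$$\Gamma_t=\max_{v\in S_t}\sum_{i\ge1}2^{-i}\sqrt{i\,d_i(v)},\qquad G_t=\min\{H_t,\ D_t\log(eR_t/D_t)\}.$$
Then $\Gamma_t\le\sqrt{2D_t}$ and $G_t\le\min\{D_t^2,R_t\}$.

**Theorem 3.2.** For every adapted process, with probability at least $1-\alpha$, all $t\ge1$ satisfy
$$\sup_v|\hat F_t(v)-\bar F_t(v)|\ \le\ r_t:=\frac{63\,\Gamma_t+14\sqrt{\ell_t}}{\sqrt t}+\frac{30\,G_t}{t}.$$

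*Proof.* See Appendix A.

So $\hat F_t\pm r_t$, clipped to $[0,1]$, is a valid order-free band. Its radius is unchanged by invertible affine maps of the data.

The two terms have different sources. A rule that bisects its current interval predicts $1_{X_s\le v}$, for any $v\in S_t$, with at most $2D_t$ mistakes. Chaining over subsampled versions of this rule gives the first term. But $F_s(v)$ also depends on outcomes that did not occur. To control those, we need a predictable threshold that never exceeds $v$. Such a threshold must advance cautiously, and $G_t$ pays for this.

### 3.2 A Matching Lower Bound

**Theorem 3.3.** There are universal constants $c_0,D_0>0$ with the following property. Let $\alpha\le1/4$, and let $t,D,H,R$ be integers with $D_0\le D\le\min\{t,H,R\}$ and $H\le D^2$. Put
$$\phi=\min\left\{1,\ \sqrt{\frac Dt}+\frac{\min\{H,\ D\log(eR/D)\}}{t}\right\}.$$

(a) Every valid band has width at least $c_0\phi$ on some sample with $D_t\le D$, $H_t\le H$ and $R_t\le R$.

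(b) For every valid order-free band, there is a distribution whose finite support obeys these three bounds, such that on $t$ i.i.d. draws the width is at least $c_0\phi$ with probability at least $1/2$.

*Proof.* See Appendix B.

On this class of samples, Theorem 3.2 gives width at most $C(\phi+\sqrt{\ell_t/t})$. The extra term is the usual cost of confidence and time uniformity, and it is absorbed when $D\ge\ell_t$.

**The square law.** Taking $H=D^2$ and $R\ge De^D$ gives the rate in the abstract. A bound $D$ on the observed depth therefore guarantees vanishing width exactly when $D=o(\sqrt t)$.

For a fixed class with mistake bound $D$, the uniform deviation is $O(\sqrt{D/t})$ (Alon et al., 2021). That conclusion fails here because only the realized sample is constrained. The quadratic term dominates once $D\gg t^{1/3}$.

**The role of resolution.** If only the spread is bounded, then $D=R$ and the rate is $\sqrt{R/t}$, as for a grid. If the depth is also bounded, $\omega_t/\Delta_t$ enters only through a double logarithm in the $1/t$ term. Theorem 3.3 shows that this dependence cannot be removed.

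### 3.3 Extensions

**Smoothness.** Let $1/\xi_t$ be the Lipschitz constant of $\bar F_t$. This is the smoothness parameter of Mineiro and Howard for Lebesgue reference measure.

**Theorem 3.4.**

(a) For every adapted process, with probability at least $1-2\alpha$, all $t$ with $\xi_t>0$ satisfy
$$\min\{1,r_t\}\le C\sqrt{\frac{\log(2+\omega_t/\xi_t)+\ell_t}{t}}.$$

(b) Let $\alpha\le1/4$, $t\ge D_0$ and $0<\xi\le2^{-D_0}$. For every valid order-free band, there is a density on $[0,1]$ bounded by $1/\xi$ such that on $t$ i.i.d. draws the width is at least
$$c_0\min\{1,\sqrt{\log(1/\xi)/t}\}$$
with probability at least $1/2$.

*Proof.* See Appendix C.1.

Compared with the maximum width in Mineiro and Howard's Theorem 3.3 and its extension to $\mathbb R$, part (a) replaces $\log t$ by $\log\log t$. It also removes all dependence on location and scale.

Part (b) shows that the remaining logarithm is necessary for order-free bands even on i.i.d. data. At $\xi=2^{-t}$, every such band has constant width on some continuous i.i.d. law, where the order-dependent band of Hultberg et al. has width $O(\sqrt{\log t/t})$. The empirical CDF is enough to compute a valid band, but it is not sufficient for the inference problem.

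**Monotone covariance.** Any two sets of $t$ distinct reals are related by an increasing bijection of $\mathbb R$. An order-free band covariant to all such maps therefore has the same width on every sample without ties. By part (b), this width is at least $c_0$ when $t\ge D_0$ and $\alpha\le1/4$. The covariance proposed in Mineiro and Howard's discussion thus requires using the arrival order.

**Discrete jumps.** Atoms need not be known or isolated.

**Theorem 3.5.** Along every sequence for which $\hat F_t$ converges uniformly to a CDF, $r_t\to0$.

*Proof.* See Appendix C.2.

In particular, the width vanishes almost surely for every stationary ergodic process.

**Importance weights.** Let $W_s\ge0$ be adapted with $\mathbb E[W_s\mid\mathcal F_{s-1}]=1$, and fix a truncation level $w>0$. With probability at least $1-\alpha$, for all $t$ and $v$, the target $t^{-1}\sum_{s\le t}\mathbb E[W_s1_{X_s\le v}\mid\mathcal F_{s-1}]$ lies between
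$$\frac1t\sum_{s\le t}(W_s\wedge w)1_{X_s\le v}-wr_t\quad\text{and}\quad1-\frac1t\sum_{s\le t}(W_s\wedge w)1_{X_s>v}+wr_t .$$
See Appendix A.4. The weights may be unbounded. We do not claim that this dependence on them is optimal.

## 4 Examples

These examples follow from Theorem 3.4(a), with $\alpha$ fixed.

**Small scale.** For i.i.d. uniform data on $[0,\epsilon]$ we have $\omega_t\le\xi_t=\epsilon$. The width is $O(\sqrt{\log\log t/t})$, independently of $\epsilon$. The failure exhibited in Mineiro and Howard's Section 4.1 can therefore be avoided on that family. By Theorem 3.4(b), every order-free band suffers it on some other family.

**Log-concave data.** A log-concave law with mean $m$ and standard deviation $\sigma$ has density at most $1/\sigma$, and satisfies $\mathbb P(|X-m|>u\sigma)\le e^{1-u}$ (Lovász and Vempala, 2007). For i.i.d. draws, a union bound gives $\omega_t/\xi_t\le2\log(2et^2/\alpha)$ for all $t$ with probability at least $1-\alpha$. The same rate follows, uniformly over these laws.

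**Trend.** For $X_s=s+U_s$ we have $\omega_t\le\xi_t=t$, and the rate is again $O(\sqrt{\log\log t/t})$. The binary search tree of this stream is a path of length $t$.

## 5 Related Work

For i.i.d. data, the fixed-time band is due to Dvoretzky, Kiefer and Wolfowitz (1956), and Howard and Ramdas (2022) give time-uniform bands at the iterated-logarithm rate. Cai, Hu and Ramdas (2027) prove minimax lower bounds for time-uniform bands. These works require coverage only under independence.

Our estimand and validity requirement come from Mineiro and Howard (2023). The closest later work is Hultberg et al. (2026), whose width at $v$ is $O(\sqrt{(N_t(v)+\ell_t)/t})$, where $N_t(v)$ is the search depth of $v$. Neither their band nor ours dominates the other, and the two can be intersected after splitting $\alpha$. Appendix A.3 adopts their idea of paying only when an observation falls inside the current bracket. We add doubling steps, as in unbounded search (Bentley and Yao, 1976), to bound the cost for every arrival order.

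Indexing predictors by their mistake times is due to Ben-David, Pál and Shalev-Shwartz (2009). Chaining over randomly subsampled predictors is due to Alon et al. (2021), and we carry it out in the PAC-Bayesian style of Audibert and Bousquet (2007). Appendix B.1 adapts the block lower bound of Ben-David et al. so that its empirical CDF is exactly that of a conditionally i.i.d. sample. To our knowledge, the depth-dependent rate, the necessity of its quadratic term, and the lower bounds for order-free bands are new.

## 6 Discussion

For bands based on the empirical CDF, the costs of location, scale and unknown atoms come from the grid. The cost of many occupied scales is intrinsic, and independence does not reduce it.

Our constants are large, and our band has constant radius. The results concern rates for the maximum width and do not imply narrower bands at moderate $t$. Sharp local widths and sharp dependence on importance weights are not addressed here.

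## A Proof of Theorem 3.2

### A.1 One event for all comparisons

An *expert* is a rule that computes a threshold $c_s\in[-\infty,\infty]$ from $X_{1:s-1}$. Put
$$Z_t(c)=\sum_{s\le t}\big(1_{X_s\le c_s}-F_s(c_s)\big).$$
Below we define three countable families of labelled experts. For each $n\ge1$ we give them deterministic weights $\pi_n$, with total at most $1/3$ per family.

For experts $c,c'$, let $Y_s=1_{X_s\le c_s}-1_{X_s\le c'_s}$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the process
$$\exp\Big(\lambda\big(Z_t(c)-Z_t(c')\big)-\lambda^2\sum_{s\le t}Y_s^2\Big)$$
is a supermartingale for $0<\lambda\le1/2$. Mix these over $n$, over $\lambda\in\{2^{-1},\dots,2^{-n}\}$ and over $c,c'$, with weights $\pi_n(c)\pi_n(c')/(n^2(n+1))$. The weights sum to at most one. By Ville's inequality, with probability at least $1-\alpha/2$ the mixture never exceeds $2/\alpha$.

Fix an outcome in this event, a time $t$ and a value $v\in S_t$, and take $n=\lfloor\log_2t\rfloor+1$. From now on the data are fixed, and we drop the subscript $t$.

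An expert *errs* at $s\le t$ if $1_{X_s\le c_s}\ne1_{X_s\le v}$. For a finitely supported distribution $\rho$ on experts, let $Z(\rho)$ and $\mathrm{err}(\rho)$ be the means of $Z$ and of the number of errors. Let
$$\mathrm{KL}(\rho)=\sum_c\rho(c)\log\frac{\rho(c)}{\pi_n(c)}.$$
We identify an expert with its point mass.

If $Y_s\ne0$, one of the two experts errs at $s$. Jensen's inequality applied to the mixture therefore gives
$$Z(\rho)-Z(\rho')\le\lambda\big(\mathrm{err}(\rho)+\mathrm{err}(\rho')\big)+\frac{\mathrm{KL}(\rho)+\mathrm{KL}(\rho')+\ell}{\lambda}\tag{1}$$
for all $\rho,\rho'$ and all $\lambda\in\{2^{-1},\dots,2^{-n}\}$. These choices may depend on $v$ and on the data.

### A.2 Bisecting experts

The first family is labelled by finite sets $A\subset\mathbb N$. For $A\subseteq\{1,\dots,2^n\}$ the weight is
$$\pi_n(A)=\tfrac13\,2^{-|A|-1}\binom{2^n}{|A|}^{-1},$$
and otherwise it is zero.

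The expert keeps a pair $(a,b)$, initially $(-\infty,\infty)$. Its threshold is $-\infty$ if $a=-\infty$, and $(a+b)/2$ otherwise. At times $s\in A$ it sets $a\leftarrow X_s$ if $X_s>c_s$, and $b\leftarrow X_s$ otherwise.

Write $d_i=d_i(v)$ and $\mu_i=4^{-i}t$. Note that $1\le d_1\le d_2\le\cdots$.

**Lemma A.1.** If $i\ge1$ and $d_i\le\mu_i$, there is a distribution $\rho_i$ with $\mathrm{err}(\rho_i)\le3\mu_i$ and $\mathrm{KL}(\rho_i)\le10\,i\,d_i$.

*Proof.* Let $p=d_i/\mu_i$. Run the expert through $X_{1:t}$, and whenever it errs, put the current time in $A$ with probability $p$, using a fresh coin. Let $\rho_i$ be the law of $A$.

Updates occur only at errors, so $a\le v<b$ throughout. If a finite $a$ is replaced by $x$, then $(a+b)/2<x\le v$, and hence $v-x<(v-a)/2$. If a finite $b$ is replaced by $x$, then $v<x\le(a+b)/2$, and hence $x-v\le(b-v)/2$. By (F), each shell around $v$ causes at most two updates.

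The expected number of updates in a shell is $p$ times the expected number of errors in it. Summing over the $d_i$ covering shells and adding the uncovered observations gives
$$\mathrm{err}(\rho_i)\le 2d_i/p+\mu_i=3\mu_i,\qquad \mathbb E|A|=p\,\mathrm{err}(\rho_i)\le3d_i.$$

Each element of $A$ needs a successful coin, so $\rho_i(A)\le p^{|A|}$. Using $\binom Nk\le(eN/k)^k$ and $2^n\le2t$,
$$\log\frac{\rho_i(A)}{\pi_n(A)}\le\log6+|A|\log\frac{e\,4^{i+1}d_i}{|A|}.$$
The right side is concave in $|A|$ and increasing up to $4^{i+1}d_i$. Therefore
$$\mathrm{KL}(\rho_i)\le\log6+3d_i\log(e\,4^{i+1}/3)\le10\,i\,d_i.\qquad\square$$

### A.3 Experts that stay below $v$

**Lemma A.2.** Some expert $c^*$ satisfies $c^*_s\le v$ for all $s\le t$, with $\mathrm{err}(c^*)\le3G$ and $\mathrm{KL}(c^*)\le12G$.

*Proof.* We use one family for each term in the definition of $G$. In both families, an expert whose instructions have run out leaves its state unchanged.

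*Doubling experts.* The label is a word $w$ over four letters, with weight $\frac135^{-|w|-1}$. The state consists of the threshold $c$, an upper end $u$, and anchors $a,b$. Initially $c=a=-\infty$ and $u=b=\infty$. An observation $x\in(c,u)$ is a *hit*. At each hit the expert reads its next letter and acts as in the table. The last column defines the word that we choose for $v$.

| Letter | Action | Chosen when |
|---|---|---|
| 1 | $a\leftarrow x,\ c\leftarrow x$ | $x\le v$ and $2x-a>v$ |
| 2 | $c\leftarrow2x-a$ | $x\le v$ and $2x-a\le v$ |
| 3 | $b\leftarrow x,\ u\leftarrow x$ | $x>v$ and $2x-b\le v$ |
| 4 | $u\leftarrow2x-b$ | $x>v$ and $2x-b>v$ |

This choice preserves $c\le v<u$. The hits with $x\le v$ are strictly increasing, and the first uses letter 1. Start a new run at each use of letter 1. Every later use of that letter satisfies $v-x<(v-a)/2$. After letter 2, the next hit exceeds $2x-a$, so its distance from $a$ is more than twice that of $x$.

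These hits therefore form a ladder. By the same argument, so do the hits with $x>v$. Hence $|w|\le2H$. Every error is a hit with $x\le v$, so
$$\mathrm{err}\le H,\qquad \mathrm{KL}\le\log3+(2H+1)\log5\le6H.$$

*Scale experts.* The label consists of a bit, a word $w$ over $\{-,0,+\}$, an integer $\nu\ge1$, and two sets $J_-,J_+\subseteq\{-\nu,\dots,\nu-1\}$. Its weight is
$$\frac16\cdot\frac{4^{-|w|-1}}{\nu(\nu+1)}\prod_{\pm}2^{-|J_\pm|-1}\binom{2\nu}{|J_\pm|}^{-1}.$$

Let $\tau$ be the first time at which $X_\tau\ne X_1$. The expert uses $c_1=-\infty$. For $1<s\le\tau$ it uses $c_s=X_1$ if the bit is one, and $c_s=-\infty$ otherwise.

After time $\tau$ it sets $\beta=|X_\tau-X_1|$ and starts from $(c,u)=(-\infty,\infty)$. At each hit $x\in(c,u]$ it reads a letter.

- On $-$, it removes the largest remaining $j\in J_-$ and sets $c\leftarrow x+2^j\beta$.
- On $+$, it removes the largest remaining $j\in J_+$ and sets $u\leftarrow x-2^j\beta$.
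- On $0$, it sets $c=u=x$.

For $v$, choose the bit $1_{X_1\le v}$ and $\nu=\lfloor R\rfloor$. At each hit choose the sign of $x-v$ and, if $x\ne v$, the integer $j=\lfloor\log_2(|x-v|/\beta)\rfloor$. Both $|x-v|$ and $\beta$ lie in $[\Delta,\omega]$, so $-\nu\le j\le\nu-1$.

These choices preserve $c\le v\le u$. After a hit $x\ne v$, the updated endpoint is at distance
$$|x-v|-2^j\beta<\min\{2^j\beta,\ |x-v|/2\}$$
from $v$. So on each side the successive integers $j$ strictly decrease, and they can be stored in $J_\pm$. By (F), $|J_\pm|\le D-1$, since one covering shell is $\{v\}$. The letter $0$ occurs at most once, so $|w|\le2D-1$.

Let $g=D\log(eR/D)$. Then $g\ge\max\{D,\log(eR)\}$. Errors occur only at times $1$ and $\tau$ and at hits $x\le v$, so $\mathrm{err}\le D+2\le3g$. Finally,
$$\mathrm{KL}\le\log6+2D\log4+2\log(eR)+2D\log2+2D\log(2eR/D)\le12g.\qquad\square$$

### A.4 Chaining

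Put $B_i=20\,i\,d_i+\ell$, and let $m\ge1$ be the first index with $B_m>\mu_m$. We claim that
$$t\big(\hat F(v)-\bar F(v)\big)\le14\sum_{i=1}^m\sqrt{\mu_iB_i}+30G.\tag2$$
If $m=1$, the left side is at most $t=4\mu_1\le4\sqrt{\mu_1B_1}$. So assume $m\ge2$.

Let $\rho_0$ be the bisecting expert with $A=\emptyset$. It has $Z(\rho_0)=0$, $\mathrm{err}(\rho_0)\le t$ and $\mathrm{KL}(\rho_0)=\log6$. For $1\le i<m$, Lemma A.1 applies, and (1) gives
$$Z(\rho_i)-Z(\rho_{i-1})\le15\lambda\mu_i+B_i/\lambda.$$
The minimizer $\lambda^*=\sqrt{B_i/(15\mu_i)}$ satisfies $2^{-n-1}<1/(2\sqrt t)<\lambda^*<1/2$. Hence an allowed $\lambda$ lies in $[\lambda^*,2\lambda^*)$, and
$$Z(\rho_i)-Z(\rho_{i-1})\le\tfrac52\sqrt{15\mu_iB_i}\le14\sqrt{\mu_iB_i}.$$

For the last step, use (1) with $\lambda=1/2$ and the inequality $B_{m-1}\le4\mu_m$:
$$Z(c^*)-Z(\rho_{m-1})\le\tfrac12(12\mu_m+3G)+2(4\mu_m+12G)\le14\sqrt{\mu_mB_m}+26G.$$
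Because $c^*_s\le v$, we have $F_s(c_s^*)\le F_s(v)$. Thus $t(\hat F(v)-\bar F(v))\le Z(c^*)+3G$. Summing these inequalities proves (2).

Now $\sum_i\sqrt{\mu_iB_i}\le\sqrt t\,(\sqrt{20}\,\Gamma+\sqrt\ell)$ and $14\sqrt{20}<63$. So $\hat F-\bar F\le r_t$ on $S_t$. This extends to $\mathbb R$, since $\bar F$ is nondecreasing and $\hat F$ increases only at points of $S_t$.

Apply the same argument to $(-X_s)$, which has the same radius. It bounds $\bar F(v-)-\hat F(v-)$ by $r_t$ for all $v$. Right-continuity and a union bound complete the proof. $\square$

For the importance-weighted statement, multiply each indicator in $Z_t$ by $(W_s\wedge w)/w\in[0,1]$ and center the product by its conditional mean. We still have $|Y_s|\le1$, with $Y_s=0$ when the experts agree. The conditional mean is still nondecreasing in the threshold. Hence the one-sided argument is unchanged. Removing the truncation can only increase a conditional mean, which gives the lower endpoint. Reflection and $\mathbb E[W_s\mid\mathcal F_{s-1}]=1$ give the upper endpoint.

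## B Proof of Theorem 3.3

Both constructions below have the same form. There are $N$ *slots*. A uniform bit vector $\theta$ determines a position for each slot and a probe $v$. The slot counts are multinomial, with $t$ trials and equal probabilities, and are independent of $\theta$. In its first $t$ steps, the process outputs each slot's position as many times as its count.

Consequently, given $\theta$, the empirical CDF has exactly the law it would have under i.i.d. sampling from $P_\theta$, the law of the position of a uniformly chosen slot.

The counts and some auxiliary variables are drawn in advance. We compute $\bar F_t$, and apply validity, conditionally on these variables and in the natural filtration. It suffices to show that
$$\mathbb P\big(\hat F_t(v)-\bar F_t(v)\ge\eta\big)\ge3/4\tag3$$
for some $\eta\ge c_0\phi$.

To see this, note that a deterministic sequence has $\bar F_t=\hat F_t$. So a valid band contains $\hat F_t$ on every sample. By (3) and $\alpha\le1/4$, its width is at least $\eta$ with probability at least $1/2$, which gives (a). For an order-free band this event depends only on $\hat F_t$. It therefore has probability at least $1/2$ under i.i.d. sampling from some $P_\theta$, which gives (b).

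We obtain the two terms of $\phi$ separately and use whichever construction gives the larger. We rely on the negative association of multinomial counts: increasing functions of disjoint sets of counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Throughout, $D_0$ is a sufficiently large integer.

### B.1 The square-root term

**Positions.** Let $K=\lfloor D/4\rfloor$ and $z_1=0$. Stage $k\le K$ has a low slot at $z_k$ and a high slot at $z_k+2\cdot4^{-k}$. Set
$$z_{k+1}=z_k+(3-2\theta_k)4^{-k},\qquad v=z_{K+1}.$$
Then $v\in[z_{k+1},z_{k+1}+4^{-k})$. So $v$ lies between the two positions of stage $k$ if $\theta_k=1$, and above both if $\theta_k=0$.

The $2K$ positions are multiples of $4^{-K}$ in $[0,1)$. Their depth, ladder length and spread are therefore at most $2K+2\le D$.

**Process.** Let $m_k$ be the smaller of the two counts at stage $k$. At that stage, output $m_k$ independent fair choices between the two positions. Let $T_k$ be the number of low outputs minus the number of high outputs. Set $\theta_k=1$ if $T_k>0$ and $\theta_k=0$ if $T_k<0$, and break ties with a fair coin drawn in advance. After stage $K$, output all unused copies in a fixed order.

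Given the counts, the bits are independent and fair. Hence $\theta$ is independent of the counts.

**Deviation.** The final outputs are predictable and contribute nothing. Thus
$$t\big(\hat F_t(v)-\bar F_t(v)\big)=\tfrac12\sum_k\max\{T_k,0\}.$$

Let $q=\lfloor t/(4K)\rfloor\ge1$. Take two disjoint groups of $2Kq$ multinomial trials. The low count of stage $k$ in the first group and its high count in the second are independent binomials with mean $q$. An integer mean of a binomial is a median (Kaas and Buhrman, 1980), so $\mathbb P(m_k\ge q)\ge1/4$. These events have nonpositive covariances. By Chebyshev's inequality, at least $K/8$ of them occur with probability $1-O(1/K)$.

Given the counts, the $T_k$ are independent and symmetric, with $\mathbb ET_k^2=m_k$ and $\mathbb ET_k^4\le3m_k^2$. The Paley–Zygmund inequality gives $\mathbb P(T_k\ge\sqrt{m_k}/2)\ge3/32$. By Chebyshev's inequality again, with probability $1-O(1/K)$ at least $K/200$ stages have $T_k\ge\sqrt q/2$.

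This proves (3) with $\eta=K\sqrt q/(800t)\ge C^{-1}\sqrt{D/t}$.

### B.2 The quadratic term

Each stage now performs a binary search on the *exponent* of a distance. Seen from later stages, all of its positions lie in two shells.

**Positions.** Let
$$K=\lfloor D/20\rfloor,\qquad h=\min\{K,\ \lfloor H/D\rfloor,\ 1+\lfloor\log_3(R/D)\rfloor\},\qquad Q=3^{h+1}.$$
There are $N=Kh$ slots $(k,i)$, with $k\le K$ and $i\le h$, and each has its own bit. Since $H\le D^2$, we have
$$N\ge C^{-1}\min\{H,\ D\log(eR/D)\}.$$

Define $a_{k,0}=0$ and $a_{k,i}=a_{k,i-1}+1+\theta_{k,i}3^{h-i+1}$. For $0\le i\le h$,
$$a_{k,h}-a_{k,i}\le(h-i)+\frac{3^{h-i+1}-3}{2}\le3^{h-i+1}-2.\tag4$$
Starting from $z_1=0$ and $\gamma_0=1$, set
$$y_{k,i}=z_k+\gamma_{k-1}2^{a_{k,i}-Q},\qquad\gamma_k=y_{k,h}-z_k,\qquad z_{k+1}=z_k+2\gamma_k.$$
Slot $(k,i)$ has position $y_{k,i}$, and the probe is $v=z_{K+1}$.

By (4) with $i=0$, we have $\gamma_k\le\gamma_{k-1}/4$. So the positions of stage $k$ lie in $(z_k,z_k+\gamma_k]$. All later positions, and $v$, lie in $[z_k+2\gamma_k,\ z_k+3\gamma_k]$.

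**The three statistics.** Fix a position in stage $k$. Its distances to an earlier stage $j$ lie in $[\gamma_j,3\gamma_j]$, which two shells cover. Its distances to all later stages lie in $[\gamma_k,3\gamma_k]$, which needs two more shells. Its own stage needs at most $h$. So the depth is at most $2K+h\le D$.

The ladder length is at most $N\le H$. All positions are multiples of $2^{-KQ}$ in $[0,1]$, and $Q\le9R/D$. So the spread is at most $2+KQ\le2+9R/20\le R$.

**Process.** Draw the bits of empty slots in advance. Visit the nonempty slots in lexicographic order. At each one, toss its bit and output its position once. This output reveals the bit, and its conditional law is uniform on two candidate positions. Finally, output the unused copies in a fixed order, which is predictable.

**Deviation.** Every output is at most $v$. If $\theta_{k,i}=1$, the other candidate is smaller than the output, so this step contributes zero to $t(\hat F_t(v)-\bar F_t(v))$.

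If $\theta_{k,i}=0$, then by (4) the other candidate is
$$z_k+\gamma_{k-1}2^{a_{k,i}+3^{h-i+1}-Q}\ge z_k+4\gamma_k>v.$$
This step therefore contributes $1/2$. Hence
$$t\big(\hat F_t(v)-\bar F_t(v)\big)=\tfrac12\,\#\{\text{nonempty slots with bit }0\}.$$

The count on the right has mean $\frac N2\big(1-(1-1/N)^t\big)\ge0.3\min\{N,t\}$. Its indicators have nonpositive covariances, so its variance is at most its mean. Since $\min\{N,t\}\ge K$ is large, Chebyshev's inequality proves (3) with $\eta=0.075\min\{N/t,1\}$. $\square$

## C Extensions

### C.1 Proof of Theorem 3.4

**Part (a).** Let $b_s$ be the Lipschitz constant of $F_s$. It is predictable, and $b_s\le t/\xi_t$ for $s\le t$ because all the conditional CDFs are nondecreasing.

When $b_s<\infty$, the conditional probability that $X_s$ falls within $\alpha/(2s^3b_s)$ of an earlier observation is at most $\alpha/s^2$. Sum this over $s\ge2$. With probability at least $1-\alpha$, we get $\Delta_t\ge\alpha\xi_t/(2t^4)$ for all $t\ge2$ with $\xi_t>0$. Work on this event and on that of Theorem 3.2.

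Put $\Lambda=\log(2+\omega_t/\xi_t)+\ell_t$, so that $R_t\le C(\Lambda+\log t)$. We may assume $\Lambda\le t$. Then $G_t/t\le R_t/t\le C\sqrt{\Lambda/t}$, and it remains to show that $\Gamma_t\le C\sqrt\Lambda$.

If $\Lambda\ge\log t$, this follows from $\Gamma_t\le\sqrt{2R_t}$. Otherwise $R_t\le C\log t$, and therefore $r_t\le C\sqrt{\log t/t}$. We split the sum defining $\Gamma_t$ into two parts.

- Suppose $4r_t\le4^{-i}$. By coverage, the fraction of observations at distance less than $4^{-i-1}\xi_t$ from $v$ is at most $4^{-i}/2+2r_t\le4^{-i}$. The others lie within distance $\omega_t$, so $d_i(v)\le C(i+\Lambda)$. These indices contribute at most $C\sqrt\Lambda$.
- For the remaining indices, $2^{-i}\le(4r_t)^{1/4}2^{-i/2}$ and $d_i(v)\le R_t$. They contribute at most $Cr_t^{1/4}\sqrt{R_t}\le C$.

**Part (b).** Use Appendix B.1 with $D=\min\{t,\lfloor\log_2(1/\xi)\rfloor\}$. To each copy of each position add an independent uniform variable on $[0,4^{-K})$, drawn in advance. Each random step now chooses between the next unused copies of two slots.

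No comparison with $v$ changes, so (3) still holds. Given $\theta$, the empirical CDF is that of an i.i.d. sample from a density on $[0,1]$ bounded by $4^K\le1/\xi$. The argument following (3) completes the proof, after decreasing $c_0$ if necessary. $\square$

### C.2 Proof of Theorem 3.5

Fix $\epsilon>0$. Choose $M$ so that the limit law has mass less than $\epsilon$ outside $[-M,M]$. Choose a finite set of atoms and $\delta>0$ so that, once those atoms are removed, every interval of length $2\delta$ has mass less than $\epsilon$.

By uniform convergence, for all large $t$ and all $v$, at most $3\epsilon t$ elements of $S_t$ lie outside $[-M,M]$ or within $\delta$ of $v$. Call the other elements *regular*. Their distances from $v$ differ by a factor of at most $1+2M/\delta$. This range of distances is covered by $\kappa=1+\lceil\log_2(1+2M/\delta)\rceil$ shells.

Hence $D_t\le3\epsilon t+\kappa$. As $\epsilon$ was arbitrary, $D_t=o(t)$, and so $\Gamma_t=o(\sqrt t)$.

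In a ladder toward $v$, consider the runs that contain a regular element. All but the first of them start within the same range of distances, so by (F) there are at most $\kappa+1$ such runs. Each has at most $D_t$ elements. Thus
$$H_t\le3\epsilon t+(\kappa+1)D_t.$$
Letting $t\to\infty$ and then $\epsilon\to0$ gives $H_t=o(t)$. Therefore $G_t=o(t)$ and $r_t\to0$. $\square$
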